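# Online Variable Projection Without the Coupling Matrix for Sub-Gaussian Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable stochastic approximation trains $p$ linear and $q$ nonlinear parameters in $O(p^2+q)$ memory. Its gradient noise contains the coupling between the two blocks, which variable projection would remove. The usual ways to remove it store a $q\times p$ matrix or a batch of samples. We show that neither is needed. For independent samples with sub-Gaussian features and bounded moments, a feedback recursion cancels the coupling in one pass and $O(p^2+q)$ memory. The size of the coupling then enters the sample complexity only through a logarithm. This yields a stationarity guarantee for smooth nonconvex reduced problems.

The method also improves ordinary streaming regression, which a random sketch makes separable. Suppose that the design is sub-Gaussian with second-moment eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and that the noise has $L^8$ norm at most $\sigma$. With tuned parameters, we reach excess risk $\epsilon$ with probability $0.99$ from

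$$\tilde O\Big(k+\sum_{i>k}\sqrt{\lambda_i/\lambda_d}\Big)+O(\sigma^2d/\epsilon)$$

samples, while storing $\tilde O(k^2+d)$ real numbers. Nearly linear memory therefore suffices to remove the $\sqrt d$ largest eigenvalues.

## I. Introduction

A learning problem is separable when some of its parameters enter the model linearly. For a random input–output pair $(x,y)$, the task is to minimize

$$f(\alpha,\theta)=\tfrac12\,\mathbb E\big(\eta(x;\alpha,\theta)-y\big)^2,\qquad \eta(x;\alpha,\theta)=\alpha^Th(x;\theta)+h_0(x;\theta),\tag{1}$$

over $\alpha\in\mathbb R^p$ and $\theta\in\mathbb R^q$. This is the stochastic separable nonlinear least squares problem of Gan, Su and Chen [1], with an optional offset $h_0$. Variable projection [2] substitutes the best linear parameter $\alpha(\theta)$ and minimizes

$$\psi(\theta)=f(\alpha(\theta),\theta).$$

This reduced problem can be much better conditioned than the joint one [3].

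Online methods have had to choose between this benefit and a low cost. Recursive variable projection [4] accounts for the coupling between the blocks, but keeps second-order information on both. The slimTrain method [5] approximates $\alpha(\theta)$ and takes a stochastic gradient step in $\theta$. The SepSA algorithm of [1] gives up elimination. It alternates recursive least squares (RLS) with stochastic gradient descent (SGD), at a cost of $O(p^2+q)$ per sample. Can an algorithm with the cost of SepSA have the sample complexity of the reduced problem?

An accurate $\alpha$ is not enough. Let $r=\eta-y$ and $z=\nabla_\theta\eta$, both evaluated at $(\alpha(\theta),\theta)$, and put

$$M=\mathbb E[zh^T]\,\mathbb E[hh^T]^{-1},\qquad z^\perp=z-Mh .$$

The vector $z^\perp$ is the population form of Kaufman's projected Jacobian [6]. Since $\mathbb E[rh]=0$,

$$\nabla\psi(\theta)=\mathbb E[rz]=\mathbb E[rz^\perp].\tag{2}$$

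The two estimators have the same mean, but their variances can differ by an arbitrary factor. Only $rz^\perp$ is intrinsic to the reduced problem. Forming it seems to require the $q\times p$ coupling matrix $M$, and Neyman-orthogonal methods estimate this matrix for that purpose [7], [8].

The same product of dimensions appears in streaming linear regression. Let $\Sigma$ be the second-moment matrix of the design, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For sub-Gaussian data and $O(d)$ memory, accelerated SGD reaches the statistical rate after $\tilde O(\sqrt{d\operatorname{tr}\Sigma/\lambda_d})$ samples [9]. Streaming sketches that capture $k$ leading directions store $kd$ numbers [10], [11].

The stochastic Big-Step-Little-Step method [12] is closest in spirit to ours. It repairs the damage of a large step by many small steps and uses nearly linear memory. Its guarantee is for a spectrum divided into bands, and contains the product of the squared condition numbers of the bands. The recent preprint [13] combines a memory-limited preconditioner with momentum to obtain optimal rates under spectral and source conditions. Offline solvers remove outlying eigenvalues through implicit sketched preconditioners and depend on averaged condition numbers [14], [15], but they access the same matrix repeatedly.

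Our contributions are the following. Samples are independent and identically distributed, features are sub-Gaussian, and memory is counted in real numbers with exact arithmetic.

- Under moment bounds, we estimate $\nabla\psi$ in one pass and $O(p^2+q)$ memory, with an error governed by projected derivatives. The coupling matrix is never estimated (Theorem 1).
- If $\psi$ is smooth and the moment bounds are uniform, we obtain the SGD complexity of the reduced nonconvex problem, plus a term that is logarithmic in the coupling (Theorem 2). Without our correction, the dependence can be quadratic even when $\alpha(\theta)$ is known (Proposition 1).
- For linear regression with any spectrum and noise with eight moments, we remove $k$ eigenvalues in $\tilde O(k^2+d)$ memory. The others contribute at most the sum of their square roots, relative to a ridge level (Theorem 3) or to $\lambda_d$ (Corollary 1).

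To our knowledge, the last result is the first one-pass guarantee that removes $k$ arbitrary eigenvalues with polynomially less than $kd$ memory. For sub-Gaussian data, its sample bound is never worse than that of [9] up to logarithms, and is often polynomially better.

Section II presents the algorithms and Section III analyzes them. Section IV gives examples and comparisons.

## II. Online Variable Projection Framework and Learning Algorithms

Suppose that we form two sums with the same scalar weights,

$$s=\sum_t c_th_t\in\mathbb R^p,\qquad g=\sum_t c_tz_t\in\mathbb R^q .$$

Then

$$g=\sum_t c_tz_t^\perp+Ms.\tag{3}$$

The unwanted part of $g$ is an unknown matrix times a vector that we can observe. We therefore keep adding fresh samples to both sums, with weights chosen to drive $s$ to zero. This removes $Ms$ whatever $M$ may be.

> **Algorithm 1. Online reduced gradient at $\theta$**
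>
> Parameters: $n$, $n'$, $\gamma$. Each sample is used once and discarded. Write $h_t=h(x_t;\theta)$.
>
> 1. *Fit.* From $n$ samples, accumulate $\hat H=\frac1n\sum h_th_t^T$ and the normal equations for $\alpha$. Let $\hat\alpha$ be their solution and $P=\hat H^{-1}$, using the pseudoinverse if necessary.
> 2. *Accumulate.* Write $\hat r_t=\eta(x_t;\hat\alpha,\theta)-y_t$ and $\hat z_t=\nabla_\theta\eta(x_t;\hat\alpha,\theta)$. From $n$ new samples, form $(s,g)=\frac1n\sum\hat r_t\,(h_t,\hat z_t)$.
> 3. *Cancel.* For each of $n'$ new samples, set
> $$(s,g)\leftarrow(s,g)-\gamma\,(h_t^TPs)\,(h_t,\hat z_t).$$
>
> Return $g$.

The memory and the amortized work per sample are $O(p^2+q)$, apart from evaluating the model and its gradient. For a nonlinear model we iterate

$$\theta_{t+1}=\theta_t-g_t/\ell,\tag{4}$$

where $g_t$ is the output of Algorithm 1 at $\theta_t$ and $\ell$ is a smoothness constant of $\psi$.

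Now consider a linear model $w^Tx$ on $\mathbb R^d$. Pad $x$ with zeros so that its length $d'$ is a power of two. Let $\mathcal H$ be the orthogonal Walsh–Hadamard matrix and $D$ a diagonal matrix of independent random signs. Form $\Omega$ from $p$ rows of $\sqrt{d'/p}\,\mathcal HD$, sampled uniformly with replacement. It takes $O(d+p)$ numbers to store and $O(d\log d+p)$ operations to apply.

The redundant parametrization $w=\Omega^T\alpha+\theta$ gives the separable model

$$h=\Omega x,\qquad h_0=\theta^Tx,\qquad z=x.\tag{5}$$

Eliminating $\alpha$ removes the large eigenvalues. We solve the remaining problem using momenta at geometrically spaced time scales.

> **Algorithm 2. Streaming regression by online variable projection**
>
> Parameters: $\mu,p,J,\beta,T,L,n_1,\dots,n_L,n'$. Draw $\Omega$ and set $\theta=0$.
>
> For each epoch $l=1,\dots,L$:
>
> 1. Set $\theta_0=\theta$ and $v_0=\dots=v_{J-1}=0$.
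> 2. For $t=0,\dots,T-1$, obtain $g_t$ from Algorithm 1 for model (5) at $\theta_t$, with $n=n_l$. Update
> $$v_j\leftarrow(1-2^{-j})v_j+g_t+\mu\theta_t\quad(0\le j<J),\qquad \theta_{t+1}=\theta_t-\beta\sum_jv_j .$$
> 3. Set $\theta=\frac1T\sum_{t<T}\theta_t$.
>
> Run the Fit stage once more at $\theta$, and return $\hat w=\theta+\Omega^T\hat\alpha$.

**Remark 1.** If a batch can be stored or read twice, fitting $\alpha$ on that batch makes $s=0$ automatically. In model (5), storing a batch of at least $p$ samples costs at least $pd$ numbers. The Cancel stage replaces the second reading by fresh samples. The saving matters when a sample is about as large as $\theta$, or when samples cannot be retained.

**Remark 2.** The momentum update is aggregated momentum [16]. Yarotsky [17] showed that long-memory momentum can accelerate SGD on power-law spectra. Our frequency-domain analysis follows that idea and gives a finite-sample bound for every spectrum.

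## III. Convergence Analysis

We write $|\cdot|$ for the Euclidean norm, $|v|_Q^2=v^TQv$, and $\|U\|_m=(\mathbb E|U|^m)^{1/m}$ for a random vector $U$. At a fixed $\theta$, let $H=\mathbb E[hh^T]$ and $U^\perp=U-\mathbb E[Uh^T]H^{-1}h$.

**Assumption 1.** The feature vector is $K$-sub-Gaussian: $\|a^Th\|_m\le K\sqrt m\,\|a^Th\|_2$ for all $a$ and all $m\ge2$. Either $H\succ0$, or $h$ does not depend on $\theta$. In the second case, inverses are taken on the range of $H$.

**Assumption 2.** Differentiation under the expectation is valid, so that (2) holds. There are finite numbers $\rho,G,\Lambda,G_0,\Lambda_0$ such that $\|r\|_8\le\rho$ and, for all $a$,

$$\|z^\perp\|_4\le G,\qquad \big\|(\nabla_\theta(a^Th))^\perp\big\|_4\le\Lambda|a|_H,$$

$$\|z\|_2\le G_0,\qquad \|\nabla_\theta(a^Th)\|_2\le\Lambda_0|a|_H .$$

Define

$$V=\rho^2G^2+p\rho^4\Lambda^2,\qquad V_0=\rho^2G_0^2+\rho^4\Lambda_0^2 .$$

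Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $K$. The values of $c$ and $C$ may change between lines.

**Remark 3.** Replacing $h$ by $A(\theta)h$, with $A(\theta)$ smooth and invertible, or adding a smooth term $a(\theta)^Th$ to $h_0$, does not change the reduced problem. It does not change $K$ or $V$ either, because the additional derivatives lie in the span of $h$. It can make $V_0$ arbitrarily large. No bound on the condition number of $H$ is assumed.

### A. Accuracy of the Online Reduced Gradient

We use the standard covariance bound [18, Theorem 5.39]. Under Assumption 1, if $n\ge Cp$, the event

$$\mathcal E=\{\tfrac12H\preceq\hat H\preceq2H\}$$

has probability at least $1-2e^{-cn}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold at $\theta$. Run Algorithm 1 with $n\ge Cp$ and $\gamma=c/p$, where $c$ is sufficiently small. Its output has the form $g=\nabla\psi(\theta)+\nu+b$, with*

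$$\mathbb E\big[|\nu|^2\mathbf 1_{\mathcal E}\big]\le\frac{CV}{n},\qquad \mathbb E\big[|b|^2\mathbf 1_{\mathcal E}\big]\le CV_0e^{-\gamma n'/2}.\tag{6}$$

*If $h$ does not depend on $\theta$, then also, for every $a\in\mathbb R^q$,*

$$\mathbb E[\nu\mathbf 1_{\mathcal E}]=0,\qquad \mathbb E\big[(a^T\nu)^2\mathbf 1_{\mathcal E}\big]\le\frac{C\rho^2\|a^Tz^\perp\|_4^2}{n}.\tag{7}$$

*Proof.* On $\mathcal E$, the output is unchanged by a constant change of basis for $h$. After restricting to the range of $H$, we may assume $H=I$. Then $\|h\|_8^2\le Cp$, and $\frac12I\preceq P\preceq2I$ on $\mathcal E$.

*The Fit stage.* Let $\delta=\hat\alpha-\alpha(\theta)=-P\,\frac1n\sum r_th_t$. Independent copies of a centered vector $U$ satisfy

$$\mathbb E\Big|\frac1n\sum U_t\Big|^2=\frac{\mathbb E|U|^2}{n},\qquad \mathbb E\Big|\frac1n\sum U_t\Big|^4\le\frac{3\,\mathbb E|U|^4}{n^2}.$$

Since $\|rh\|_4\le\|r\|_8\|h\|_8$, we obtain

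$$\mathbb E[|\delta|^2\mathbf 1_{\mathcal E}]\le C\rho^2\frac pn,\qquad \mathbb E[|\delta|^4\mathbf 1_{\mathcal E}]\le C\rho^4\frac{p^2}{n^2}.\tag{8}$$

Here $p$ may be replaced by the rank of $H$.

Condition on an outcome of this stage in $\mathcal E$, and write $\mathbb E'$ for the conditional expectation. We have $\hat r=r+\delta^Th$ and $\hat z=z+\nabla_\theta(\delta^Th)$. Hence

$$\|\hat r\|_4\le\hat\rho:=\rho+2K|\delta|,\qquad \|\hat z^\perp\|_4\le\hat G:=G+\Lambda|\delta| .$$

Put $\hat M=\mathbb E'[\hat zh^T]$. By Cauchy–Schwarz, its operator norm is at most $G_0+\Lambda_0|\delta|$. Let $(s_t,g_t)$ be the state after $t$ Cancel steps, and define

$$u_t=g_t-\hat Ms_t,\qquad \nu=u_{n'}-\nabla\psi(\theta),\qquad b=\hat Ms_{n'} .$$

*The Accumulate stage.* The vector $u_0$ is an average of $n$ independent copies of $\hat r\hat z^\perp$. Its variance is at most $\hat\rho^2\hat G^2/n$. Since $\hat z^\perp$ is orthogonal to $h$,

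$$\mathbb E'u_0=\mathbb E'[r\hat z^\perp]=\nabla\psi(\theta)+\mathbb E'\big[r\,(\nabla_\theta(\delta^Th))^\perp\big].\tag{9}$$

The last term has norm at most $\rho\Lambda|\delta|$. The mean of $s_0$ is $\delta$, so

$$\mathbb E'|s_0|^2\le|\delta|^2+C\hat\rho^2p/n .\tag{10}$$

*The Cancel stage.* For fixed $s$, let $s^+=s-\gamma hh^TPs$. Then

$$\mathbb E'|s^+|_P^2=|s|_P^2-2\gamma|Ps|^2+\gamma^2\,\mathbb E'\big[(h^TPs)^2\,h^TPh\big].$$

By Cauchy–Schwarz and Assumption 1, the last expectation is at most $Cp|Ps|^2$. For small $c$, the right side is at most $|s|_P^2-\gamma|Ps|^2\le(1-\gamma/2)|s|_P^2$. Therefore

$$\mathbb E'|s_t|^2\le4(1-\gamma/2)^t\,\mathbb E'|s_0|^2 .\tag{11}$$

The increments

$$u_t-u_{t-1}=-\gamma\,(h_t^TPs_{t-1})\,\hat z_t^\perp$$

are martingale differences, because $\mathbb E'[\hat z^\perp h^T]=0$. Their second moments are at most $C\gamma^2\hat G^2\,\mathbb E'|s_{t-1}|^2$. By (11), these sum to at most $C\gamma\hat G^2\,\mathbb E'|s_0|^2$, regardless of $n'$. Together with (9) and (10), this gives

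$$\mathbb E'|\nu|^2\le\rho^2\Lambda^2|\delta|^2+C\hat G^2\Big(\frac{\hat\rho^2}{n}+\frac{|\delta|^2}{p}\Big).$$

Equations (10) and (11) also give

$$\mathbb E'|b|^2\le Ce^{-\gamma n'/2}(G_0+\Lambda_0|\delta|)^2(\rho^2+|\delta|^2).$$

Averaging over the Fit stage with (8), and using $p\le n$, proves (6).

If $h$ does not depend on $\theta$, the last term of (9) vanishes, so $\mathbb E'\nu=0$. The weights in the algorithm do not involve $z$. We may therefore repeat the estimate with $a^Tz$ in place of $z$ and $\Lambda=0$, which proves (7). ∎

### B. Convergence for the Nonconvex Case

**Theorem 2.** *Let Assumptions 1 and 2 hold at every $\theta$ with the same constants. Suppose that $\nabla\psi$ is $\ell$-Lipschitz and that $\psi(\theta_0)-\inf\psi\le\Delta$, where $\Delta>0$. Run (4) with $\gamma$ as in Theorem 1 and*

$$T=\Big\lceil\frac{4\ell\Delta}{\epsilon^2}\Big\rceil,\qquad n=\Big\lceil C\Big(\frac V{\epsilon^2}+p+\log T\Big)\Big\rceil,\qquad n'=\Big\lceil Cp\log\Big(2+\frac{V_0}{\epsilon^2}\Big)\Big\rceil .$$

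*With probability at least $0.99$,*

$$\frac1T\sum_{t<T}|\nabla\psi(\theta_t)|^2\le\epsilon^2 .$$

*The algorithm uses $T(2n+n')$ samples and $O(p^2+q)$ memory.*

*Proof.* The descent lemma gives

$$\psi(\theta_{t+1})\le\psi(\theta_t)-\frac{|\nabla\psi(\theta_t)|^2}{2\ell}+\frac{|g_t-\nabla\psi(\theta_t)|^2}{2\ell}.$$

Summing over $t$ yields

$$\frac1T\sum_{t<T}|\nabla\psi(\theta_t)|^2\le\frac{\epsilon^2}2+\frac1T\sum_{t<T}|g_t-\nabla\psi(\theta_t)|^2 .$$

Let $\mathcal E_t$ be the covariance event of call $t$. For large $C$, all these events hold with probability at least $0.995$. By (6), each term $|g_t-\nabla\psi(\theta_t)|^2\mathbf 1_{\mathcal E_t}$ has expectation at most $\epsilon^2/400$. By Markov's inequality, their average exceeds $\epsilon^2/2$ with probability at most $0.005$. ∎

The leading term is $O(\ell\Delta V/\epsilon^4)$. This is the bound for SGD applied directly to $\psi$ with an unbiased gradient oracle of variance $V$ [19].

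### C. Convergence Rate and Complexity for Linear Regression

**Assumption 3.** The vector $x\in\mathbb R^d$ is $K$-sub-Gaussian in the sense of Assumption 1. The matrix $\Sigma=\mathbb E[xx^T]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. A minimizer $w^*$ of $\mathbb E(y-w^Tx)^2$ satisfies $\|y-x^Tw^*\|_8\le\sigma$.

The noise need not be independent of $x$. For a ridge level $\mu>0$ and an integer $1\le k\le d$, define

$$B(\mu)=\min_w\big\{|w-w^*|_\Sigma^2+\mu|w|^2\big\},\qquad d_\mu=\sum_i\frac{\lambda_i}{\lambda_i+\mu},$$

$$\Gamma_k(\mu)=k+\sum_{i>k}\frac{\lambda_i}{\sqrt{\mu(\lambda_i+\mu)}} .$$

The first two quantities are the approximation error and the effective dimension of ridge regression. Note that $d_\mu\le\Gamma_k(\mu)$.

**Theorem 3.** *Let Assumption 3 hold, and let $0<\zeta<1/2$. Suppose that the algorithm is given $K,k,\mu$, a sample budget $N$, a number $\Gamma\ge\Gamma_k(\mu)$, and an integer $L$ with*

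$$L\ge\log_2\frac{dN(2+\operatorname{tr}\Sigma/\mu)}{\zeta},\qquad N\ge C_0L^6\,\Gamma .$$

*With the parameters specified below, Algorithm 2 reads at most $N$ samples, once each. Its memory and amortized work per sample are $O(k^2L^4+dL)$. There is an event $\mathcal G$ of probability at least $1-\zeta$ such that*

$$\mathbb E\big[|\hat w-w^*|_\Sigma^2\,\mathbf 1_{\mathcal G}\big]\le C_*\Big(B(\mu)+\sigma^2\,\frac{d_\mu+\min(p,d)}{N}\Big),\tag{12}$$

*where $p=O((k+L)L)$ and $C_*$ depends only on $K$.*

One may take $\Gamma=N/(C_0L^6)$, so the individual eigenvalues need not be known. The proof uses two lemmas. The first is a standard sketching argument; compare [20].

**Lemma 1.** *Suppose that $\lambda>0$, $d_\lambda\le2k$, and $p=\lceil C_1(k+L)L\rceil$. For model (5), let $S=\mathbb E[x^\perp x^{\perp T}]$, with $\Omega$ held fixed. Then $S\preceq\Sigma$. With probability at least $1-\zeta/2$ over $\Omega$, also $S\preceq2\lambda I$.*

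*Proof.* We have $S=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $\Sigma^{1/2}\Omega^T$. This proves the first claim.

Let $U=\Sigma^{1/2}(\Sigma+\lambda I)^{-1/2}$. Its operator norm is at most $1$, and its squared Frobenius norm is $d_\lambda\le2k$. The norm of a row of $\sqrt{d'}\,\mathcal HDU$ is a convex, $1$-Lipschitz function of the signs, with mean at most $\sqrt{2k}$. Such a function exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ [21]. Thus, with probability at least $1-\zeta/4$, all squared row norms are at most $R=C(k+L)$.

Given such signs, $U^T\Omega^T\Omega U$ is an average of $p$ independent positive semidefinite matrices. Each has norm at most $R$ and mean $U^TU\preceq I$. By the matrix Bernstein inequality [22], the average differs from its mean by more than $1/2$ in norm with probability at most $2d'e^{-cp/R}\le\zeta/4$. Outside this event,

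$$\Sigma^{1/2}\Omega^T\Omega\Sigma^{1/2}+\lambda I\succeq\tfrac12(\Sigma+\lambda I).$$

Consequently

$$I-\Pi\preceq\lambda\big(\Sigma^{1/2}\Omega^T\Omega\Sigma^{1/2}+\lambda I\big)^{-1}\preceq2\lambda(\Sigma+\lambda I)^{-1},$$

and so $S\preceq2\lambda I$. ∎

The second lemma describes the momentum recursion in one eigendirection.

**Lemma 2.** *Let $\omega_j=2^{-j}$ for $0\le j<J$. Suppose that $\omega_{J-1}^2\le a\le1/(100J)$, and put*

$$A(X)=\sum_j\frac1{1-(1-\omega_j)X},\qquad \Phi(X)=1-X+aXA(X).$$

*Then $\Phi$ has no zero in the closed unit disc. The coefficients of $1/\Phi(X)=\sum_{t\ge0}\chi_tX^t$ satisfy*

$$\sum_{t\ge0}\chi_t^2\le\frac{CJ^{3/2}}{\sqrt a},\qquad \sum_{t\ge1}(\chi_t-\chi_{t-1})^2\le CJ^{5/2}\sqrt a,\qquad \sup_t\chi_t^2\le CJ^2 .\tag{13}$$

*Proof.* Let $m_j=2-\omega_j\in[1,2)$. First, $\Phi(-1)=2-a\sum_j1/m_j>1$. Every other point of the disc is $X=(1-Y)/(1+Y)$ with $\operatorname{Re}Y\ge0$. Substitution gives

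$$\begin{aligned}(1+Y)\Phi&=2Y+a\sum_j\frac{1-Y^2}{\omega_j+m_jY}\\&=\Big(2-a\sum_j\frac1{m_j}\Big)Y+a\sum_j\frac{\omega_j}{m_j}\,\frac{Y}{\omega_j+m_jY}+a\sum_j\frac1{\omega_j+m_jY}.\end{aligned}$$

The first two terms in the last line have nonnegative real part. Hence

$$\operatorname{Re}\big[(1+Y)\Phi\big]\ge a\sum_j\operatorname{Re}\frac1{\omega_j+m_jY}>0,\tag{14}$$

which excludes zeros.

Now let $X=e^{-i\varphi}$, so that $Y=i\tan(\varphi/2)$. Set $\varphi_0=10\sqrt{aJ}\le1$.

If $|\varphi|\le\varphi_0$, then $|Y|\le\varphi_0$. Since $\omega_{J-1}\le\varphi_0\le\omega_0$, some $\omega_j$ lies in $[\varphi_0/2,\varphi_0]$. Its term in the sum in (14) is at least $1/(10\varphi_0)$. Thus

$$\Big|\frac1\Phi\Big|\le\frac{15\varphi_0}{a},\qquad \Big|\frac{1-X}{\Phi}-1\Big|\le1+\frac{15\varphi_0^2}{a}.$$

If $\varphi_0\le|\varphi|\le\pi$, use $|1-X|\ge2|\varphi|/\pi$ and $|1-(1-\omega_j)X|\ge|1-X|/2$. These imply $a|A|\le2aJ/|1-X|\le|1-X|/2$. Thus

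$$\Big|\frac1\Phi\Big|\le\frac{\pi}{|\varphi|},\qquad \Big|\frac{1-X}{\Phi}-1\Big|=\frac{a|A|}{|\Phi|}\le\frac{\pi^2aJ}{\varphi^2}.$$

Since $\chi_0=1$, Parseval's identity bounds the two sums in (13) by

$$C\Big(\frac{\varphi_0^3}{a^2}+\frac1{\varphi_0}\Big)\qquad\text{and}\qquad C\Big(\varphi_0+\frac{\varphi_0^5}{a^2}+\frac{a^2J^2}{\varphi_0^3}\Big).$$

Substituting $\varphi_0$ gives the first two claims. The third follows from $\chi_t^2=\sum_{t'>t}(\chi_{t'-1}^2-\chi_{t'}^2)$ and Cauchy–Schwarz. ∎

*Proof of Theorem 3.*

**Step 1: parameters and cost.** Take $p$ from Lemma 1 and $\gamma$ from Theorem 1. Set

$$\lambda=\mu(\Gamma/k)^2,\qquad J=\lceil2\log_2(\Gamma/k)\rceil+16,\qquad \beta=\frac1{300J\lambda},\qquad T=\lceil C_2J^2\Gamma/k\rceil,$$

$$n_0=\lceil C_3(p+J^2k)\rceil,\qquad n_l=n_0+\Big\lfloor\frac{2^{l-L}N}{16T}\Big\rfloor,\qquad n'=\lceil C_4pL\rceil .$$

The final Fit stage uses $\lfloor N/4\rfloor$ samples. The constants $C_1,C_2,C_3,C_4,C_0$ are chosen sufficiently large, in this order.

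We have $J\le CL$ and $p\le CkL^2$. The total number of samples is at most

$$LT(2n_0+n')+N/2\le CL^6\Gamma+N/2\le N .$$

The memory is $O(p^2+Jd)$ and the amortized work per sample is $O(p^2+dL)$, as claimed.

**Step 2: the reduced spectrum.** Since $\lambda\ge\mu$, we have $\lambda_i+\lambda\ge\sqrt{\lambda(\lambda_i+\mu)}$. Therefore

$$d_\lambda\le k+\sqrt{\mu/\lambda}\;\Gamma=2k .$$

Fix an $\Omega$ for which the conclusion of Lemma 1 holds. The ordered eigenvalues $\tau_i$ of $S$ satisfy $\tau_i\le\min(\lambda_i,2\lambda)$. Thus

$$\sum_i\frac{\tau_i}{\tau_i+\mu}\le d_\mu,\qquad \sum_i\frac{\tau_i}{\sqrt{\tau_i+\mu}}\le k\sqrt{2\lambda}+\sqrt\mu\,\Gamma\le3k\sqrt\lambda .\tag{15}$$

Let $Q=S+\mu I$, and let $\theta_\mu$ minimize $|\theta-w^*|_S^2+\mu|\theta|^2$. The minimum is at most $B:=B(\mu)$, because $S\preceq\Sigma$. With $e=\theta-\theta_\mu$, expansion of this quadratic gives

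$$|\theta-w^*|_S^2\le B+|e|_Q^2,\qquad \nabla\psi(\theta)+\mu\theta=Qe .\tag{16}$$

The residual of the reduced problem is $r=(\theta-w^*)^Tx^\perp-(y-x^Tw^*)$. Since $x^\perp$ is a linear image of $x$, Theorem 1 applies with

$$\rho^2=C(\sigma^2+B+|e|_Q^2),\qquad \|a^Tz^\perp\|_4^2\le C|a|_S^2,\qquad V_0=\rho^2\operatorname{tr}\Sigma .$$

For the analysis, replace the output of any call whose event $\mathcal E$ fails by the exact gradient. Likewise, replace a failed final fit by $\alpha(\theta)$. There are at most $N$ calls, and each fails with probability at most $2e^{-cn_0}\le\zeta/(2N)$. Let $\mathcal G$ be the event that $\Omega$ is good and no call fails. It has probability at least $1-\zeta$, and the two processes agree on it. It is enough to bound the expected error of the modified process.

**Step 3: one epoch.** Condition on the start of an epoch with batch size $n=n_l$, and put $e_t=\theta_t-\theta_\mu$. The search direction is $Qe_t+\nu_t+b_t$, where the $\nu_t$ are martingale differences. Define

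$$W=\sigma^2+B+\max_{t<T}\mathbb E|e_t|_Q^2 ,$$

which is finite by induction on $t$. Theorem 1 gives

$$\mathbb E[\nu_t\nu_t^T]\preceq\frac{CW}{n}S,\qquad \mathbb E|b_t|^2\le CW\operatorname{tr}\Sigma\;e^{-\gamma n'/2}.\tag{17}$$

Work in an eigenbasis of $S$ and put $a_i=\beta(\tau_i+\mu)$. Then $a_i\le1/(100J)$, and the choice of $J$ ensures $2^{1-J}\le k/(\Gamma\sqrt{300J})\le\sqrt{a_i}$. So Lemma 2 applies with $a=a_i$. Denote its sequence by $\chi_{i,t}$.

Let $E_i(X)$ and $Z_i(X)$ be the generating functions of the $i$th coordinates of $e_t$ and $\nu_t+b_t$. The momentum recursion reads

$$\Phi E_i=e_{0,i}-\beta XAZ_i .$$

Since $-a_iXA/\Phi=(1-X)/\Phi-1$, it follows that

$$e_{t,i}=\chi_{i,t}\,e_{0,i}+\frac1{\tau_i+\mu}\sum_{t'<t}(\chi_{i,t-t'}-\chi_{i,t-t'-1})(\nu_{t',i}+b_{t',i}).\tag{18}$$

Split $e_t=e_t^0+e_t^\nu+e_t^b$ according to the three sources in (18). The last bound in (13) gives $|e_t^0|_Q^2\le CJ^2|e_0|_Q^2$. Orthogonality of martingale differences, with (13), (15) and (17), gives

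$$\mathbb E|e_t^\nu|_Q^2\le\frac{CW}{n}J^{5/2}\sqrt\beta\,\sum_i\frac{\tau_i}{\sqrt{\tau_i+\mu}}\le\frac{CJ^2k}{n}\,W .$$

The second sum in (13) is at most $CJ^2$. Cauchy–Schwarz therefore gives

$$\mathbb E|e_t^b|_Q^2\le\frac{CJ^2}{\mu}\sum_{t'<T}\mathbb E|b_{t'}|^2\le\frac{W}{Tn}.\tag{19}$$

The last inequality holds for large $C_4$, because $J,T,n\le N$. For large $C_3$, the terms containing $W$ can be absorbed, and we obtain

$$W\le2(\sigma^2+B)+CJ^2|e_0|_Q^2 .\tag{20}$$

Now average over $t<T$, and denote averages by a bar. By (13), $\sum_t\chi_{i,t}^2\le CJ^2\Gamma/k\le T/48$. Hence $|\bar e^{\,0}|_Q^2\le|e_0|_Q^2/48$. The noise sum telescopes:

$$\bar e^{\,\nu}_i=\frac1{T(\tau_i+\mu)}\sum_{t'<T}(\chi_{i,T-1-t'}-1)\,\nu_{t',i}.$$

Since $\sum_{t<T}(\chi_{i,t}-1)^2\le3T$, equations (15) and (17) give $\mathbb E|\bar e^{\,\nu}|_Q^2\le CWd_\mu/(Tn)$. By convexity, (19) also holds for $\bar e^{\,b}$. Therefore

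$$\mathbb E|\bar e|_Q^2\le\frac1{16}|e_0|_Q^2+\frac{C(d_\mu+1)}{Tn}\,W .$$

Insert (20), and use $d_\mu+1\le2\Gamma$ and $Tn\ge C_2C_3J^4\Gamma$. This yields

$$\mathbb E|\bar e|_Q^2\le\frac18|e_0|_Q^2+\frac{C(d_\mu+1)(\sigma^2+B)}{Tn}.\tag{21}$$

**Step 4: all epochs.** In an eigenbasis of $\Sigma$, we have $B=\sum_i\mu\lambda_i(w_i^*)^2/(\lambda_i+\mu)$. The initial error thus satisfies

$$|\theta_\mu|_Q^2\le|w^*|_S^2\le|w^*|_\Sigma^2\le(1+\lambda_1/\mu)B\le2^LB .$$

Iterate (21), using $Tn_l\ge2^{l-L}N/16$ and $d_\mu+1\le N$. With (16), the last $\theta$ satisfies

$$\mathbb E|\theta-w^*|_S^2\le C\Big(B+\frac{\sigma^2(d_\mu+1)}{N}\Big).$$

Since $x^\perp$ is orthogonal to $h$,

$$|\hat w-w^*|_\Sigma^2=|\theta-w^*|_S^2+|\hat\alpha-\alpha(\theta)|_H^2 .$$

By (8), the last term has conditional expectation at most $C(\sigma^2+|\theta-w^*|_S^2)\min(p,d)/N$. Since $p\le N$, this proves (12). ∎

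**Corollary 1.** *Let Assumption 3 hold with $\lambda_d>0$. Suppose that $K$ is known, and that $\lambda_d$, $\operatorname{tr}\Sigma$, $\sigma$, $|w^*|_\Sigma$ and the sum below are known up to constant factors. Restarting Algorithm 2 gives $|\hat w-w^*|_\Sigma^2\le\epsilon$ with probability at least $0.99$ from*

$$\tilde O\Big(k+\sum_{i>k}\sqrt{\lambda_i/\lambda_d}\Big)+O\Big(\frac{\sigma^2d}{\epsilon}\Big)\tag{22}$$

*samples. The memory and amortized work per sample are $\tilde O(k^2+d)$. Here $\tilde O$ hides powers of the logarithm of $d(\lambda_1/\lambda_d)\big(2+(\sigma^2+|w^*|_\Sigma^2)/\epsilon\big)$.*

*Proof.* Take $\mu=\lambda_d/(8C_*)$. Then

$$C_*B(\mu)\le C_*\mu|w^*|^2\le\tfrac18|w^*|_\Sigma^2,\qquad \Gamma_k(\mu)\le C\Big(k+\sum_{i>k}\sqrt{\lambda_i/\lambda_d}\Big).$$

Run $R=\lceil C\log(2+|w^*|_\Sigma^2/\epsilon)\rceil$ rounds with $\zeta=1/(200R)$. In each round, subtract the current prediction from $y$, and add the output to the current estimate. This leaves the noise unchanged. Give round $j$ the budget

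$$N_j=N_0+\lceil C2^{j-R}\sigma^2d/\epsilon\rceil,$$

where $N_0=\tilde O(\Gamma_k(\mu))$ is large enough for Theorem 3 to apply in every round.

Restricted to the good events, round $j$ multiplies the expected error by at most $1/8$ and adds at most $2C_*\sigma^2d/N_j$. For large $C$, the final restricted expectation is at most $\epsilon/200$. Markov's inequality and a union bound complete the proof. ∎

## IV. Examples

The comparisons below are analytical. We report no numerical experiments.

### A. Exact Linear Parameters Do Not Suffice

Let $h\sim N(0,I_p)$ and $z^\perp\sim N(0,I_q)$ be independent. Set $z=Mh+z^\perp$, $h_0=\theta^Tz$ and $y=z^T\theta^*$, with $M\ne0$. The reduced objective is $\psi(\theta)=\frac12|\theta-\theta^*|^2$ for every $M$.

**Proposition 1.** *In this model, suppose that $\alpha(\theta)$ is supplied exactly and $\theta$ follows mini-batch SGD with gradient estimator $rz$. Allow any deterministic batch sizes and any scalar step sizes chosen from the past. After $N$ samples,*

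$$\mathbb E\psi(\theta)\ge\big(1-N/\|M\|_F^2\big)\,\psi(\theta_0).$$

*In contrast, one step of (4) halves $\psi$ with probability at least $0.99$, using $O\big(q+p\log(2+q+\|M\|_F^2)\big)$ samples.*

*Proof.* With $e=\theta-\theta^*$, we have $r=e^Tz^\perp$ and $\mathbb E|rz|^2=(q+2+\|M\|_F^2)|e|^2$. A step of size $\beta$ with batch size $n$ multiplies the conditional expectation of $|e|^2$ by

$$(1-\beta)^2+\beta^2v,\qquad v=\frac{q+1+\|M\|_F^2}{n}.$$

This factor is at least $v/(1+v)\ge1-n/\|M\|_F^2$. Multiplying over the batches proves the first claim, which is trivial if $N\ge\|M\|_F^2$.

For the second claim, $\ell=1$ and the new error is $-(\nu+b)$. Apply Theorem 1 with $V\le Cq|e|^2$ and $V_0\le C(q+\|M\|_F^2)|e|^2$, followed by Markov's inequality. ∎

### B. Regression in Nearly Linear Memory

By Cauchy–Schwarz, the expression inside $\tilde O$ in (22) is at most $\sqrt{d\operatorname{tr}\Sigma/\lambda_d}$, the corresponding term in [9]. That paper needs only fourth-moment conditions, which are weaker than ours.

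Table I compares the sample guarantees for $\lambda_i=i^{-a}$ with fixed $a>1$. It omits logarithms and the statistical term. Every row uses $\tilde O(d)$ memory and work per sample.

**Table I**

| Method | Samples | $a=2$ | $a=4$ |
|---|---|---|---|
| SGD | $d^{a}$ | $d^2$ | $d^4$ |
| Accelerated SGD [9] | $d^{(a+1)/2}$ | $d^{3/2}$ | $d^{5/2}$ |
| Corollary 1, $k=1$ | $d^{\max(1,\,a/2)}$ | $d$ | $d^2$ |
| Corollary 1, $k=\lceil\sqrt d\rceil$ | $d^{\max(1,\,(a+2)/4)}$ | $d$ | $d^{3/2}$ |

As a second example, let $\sqrt d$ eigenvalues lie anywhere in $[1,d^{100}]$ and let the others equal $1$. In the noiseless case, Corollary 1 uses $\tilde O(d)$ samples and $\tilde O(d)$ memory. A basis for the outlying eigenspace would alone occupy $d^{3/2}$ numbers.

### C. Arbitrary Streams

The randomness of the stream matters, as a standard counting argument shows (compare [23]). Choose $u_1,\dots,u_p$ from a set of $2^{cq}$ unit vectors in $\mathbb R^q$ with pairwise distances at least $1$. For the model $\alpha^Th+\theta^Tz$, present the samples $(h,z,y)$ in this order, where $\mathbf e_j$ denotes a coordinate vector:

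$$(\mathbf e_j,u_j,0)\ \ (j\le p),\qquad (0,\mathbf e_j,0)\ \ (j\le q),\qquad (\mathbf e_i,0,1).$$

The reduced sum of squares is $|\theta|^2+\frac12(1+\theta^Tu_i)^2$. Its condition number is at most $3/2$, and its gradient at zero is $u_i$.

Suppose that a deterministic one-pass algorithm returns this gradient with error below $1/2$ on every such stream. Its state before the last sample then determines all of $u_1,\dots,u_p$, so it holds at least $cpq$ bits.

## V. Conclusion

For independent samples with sub-Gaussian features and bounded moments, variable projection can be carried out online at the per-sample cost of SepSA. The method drives an observable $p$-dimensional vector to zero, and so avoids estimating the $q\times p$ coupling matrix. Applied to a sketched parametrization of linear regression, it removes $k$ eigenvalues in $\tilde O(k^2+d)$ memory.

We have not proved a matching lower bound for the first term of (22), optimized the logarithmic factors, or analyzed rounding errors. Heavy-tailed features and non-quadratic convex blocks are also outside the present results.

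## References

[1] M. Gan, X.-X. Su and G.-Y. Chen, "Online learning under a separable stochastic approximation framework," arXiv:2305.07484, 2023.

[2] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[3] J. Sjöberg and M. Viberg, "Separable non-linear least-squares minimization: possible improvements for neural net fitting," *IEEE Workshop on Neural Networks for Signal Processing*, 1997.

[4] M. Gan, Y. Guan, G.-Y. Chen and C. L. P. Chen, "Recursive variable projection algorithm for a class of separable nonlinear models," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, 2021.

[5] E. Newman, J. Chung, M. Chung and L. Ruthotto, "slimTrain: a stochastic approximation method for training separable deep neural networks," *SIAM J. Sci. Comput.*, vol. 44, 2022.

[6] L. Kaufman, "A variable projection method for solving separable nonlinear least squares problems," *BIT*, vol. 15, 1975.

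[7] V. Chernozhukov et al., "Double/debiased machine learning for treatment and structural parameters," *Econometrics J.*, vol. 21, 2018.

[8] F. Yu, R. Mehta, A. Luedtke and Z. Harchaoui, "Stochastic gradients under nuisances," 2025.

[9] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford, "Accelerating stochastic gradient descent for least squares regression," *COLT*, 2018.

[10] H. Luo, A. Agarwal, N. Cesa-Bianchi and J. Langford, "Efficient second order online learning by sketching," *NeurIPS*, 2016.

[11] B. Shi and J. M. Phillips, "A deterministic streaming sketch for ridge regression," arXiv:2002.02013, 2020.

[12] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, "Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales," arXiv:2111.03137, 2021.

[13] "Preconditioning and momentum are all you need for high-dimensional linear regression," arXiv:2612.08755, 2026.

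[14] M. Dereziński, C. Musco and J. Yang, "Faster linear systems and matrix norm approximation via multi-level sketched preconditioning," *SODA*, 2025.

[15] M. Dereziński and A. Sidford, "Approaching optimality for solving dense linear systems with low-rank structure," arXiv:2507.11724, 2025.

[16] J. Lucas, S. Sun, R. Zemel and R. Grosse, "Aggregated momentum: stability through passive damping," *ICLR*, 2019.

[17] D. Yarotsky, "Corner gradient descent," 2025.

[18] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[19] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

[20] M. B. Cohen, J. Nelson and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," *ICALP*, 2016.

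[21] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, vol. 3, 2011.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[23] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," *STOC*, 2009.
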